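# A short proof of the second-order multiplier rules for nonsmooth multiobjective problems with inclusion constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Taa obtained primal and dual second-order necessary conditions for weak efficiency under an inclusion constraint in Banach spaces. We give a short, self-contained proof of them. The objective is second-order Hadamard directionally differentiable, and also regular and Lipschitzian for the asymptotic and projective forms. The constraint is pseudo-Lipschitzian and directionally metrically subregular. For the dual conditions, an image set is assumed convex. Instead of finding interior points of this set, we show that it misses an explicit open cone. For a Lipschitzian objective no open mapping theorem is needed, and three of Taa's four additional hypotheses can be dropped. Otherwise we keep these hypotheses and use one short category argument. An example shows that in this last case the theorem contains Banach's bounded inverse theorem.

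**Keywords** Vector optimization · Second-order tangent sets · Lagrange multipliers · Metric subregularity · Exact penalization

## 1 Introduction

Second-order conditions serve to test the critical directions on which first-order conditions are silent. Cominetti [5] derived such conditions from metric regularity and second-order tangent sets, and Jourani [11] treated scalar problems with inclusion constraints. Penot [13] introduced asymptotic and projective second-order tangent sets, which Jiménez and Novo [10] applied to twice differentiable vector problems. Taa [15] extended this work to the nonsmooth problem

$$(VP)\qquad \text{Minimize } f(x)\quad\text{subject to } x\in C \text{ and } 0\in F(x),$$

where $f:X\to Y$, $C\subset X$, $F$ is a multifunction from $X$ into $Z$, and $Y$ is ordered by a cone $Y^+$. Later multiplier rules for set-valued problems, under second-order constraint qualifications, are due to Khanh and Tung [12] and Tung [16]. Second-order results under metric subregularity appear in [6] and, for smooth finite-dimensional problems, in [2,7].

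The main result of [15] is a multiplier rule (Theorem 3.2 there), accompanied by asymptotic and projective forms (Theorems 3.3 and 3.4) and a primal condition (Theorem 3.1). The simplest proof of it known to us is the original one. That proof first establishes inclusions between tangent sets. It then runs a doubly indexed sequence argument, which rests on a description of interior tangent cones from [10], and proves a continuity lemma. Finally it applies the Robinson–Ursescu theorem [14,17] twice: once to find an interior point of an image set $M\subset Y\times Z$, and once to show that the multiplier of the objective is nonzero.

Our purpose is to prove all four theorems more simply. Let $Q$ be the open cone of second-order descent vectors and let $e$ be a suitable interior point of $Y^+$. We show that, for some $c\ge0$, the set $M$ misses the cone

$$\{(y,z):\ y+c\|z\|e\in Q\}.$$

This cone is open and convex, so separation requires no interior point of $M$. It contains $Q\times\{0\}$, so the multiplier of the objective is automatically nonzero. If $f$ is Lipschitzian, which covers Theorems 3.3 and 3.4 of [15], the constant $c$ comes from the same estimate that gives the primal condition. If not, it comes from Taa's core condition through one classical category argument, which we give in full. Two misprints in the statements of [15] are corrected in Remark 3.1. The sufficient conditions of [15] are not considered here.

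The underlying ideas are known. The term $c\|z\|e$ is an exact penalty in the sense of Clarke [4] and Burke [3], used for vector problems in [1,9]. Separation in the image space goes back to Giannessi [8]. The correction step in Lemma 3.1 is the standard use of metric regularity, as in [5,7,15], and Lemma 3.2 is the Banach–Schauder argument behind [14,17]. Our contribution is to apply the penalty to the second-order image set, which shortens the proof and removes hypotheses.

Section 2 fixes the notation. Section 3 proves the optimality conditions, and Section 4 treats constraints of the form $g(x)\in D$.

## 2 Preliminary results

Let $X,Y,Z$ be real Banach spaces with closed unit balls $B_X,B_Y,B_Z$. Let $Y^+\subset Y$ be a pointed closed convex cone with nonempty interior, and let $(-Y^+)^o$ be the set of $y^*\in Y^*$ that are nonnegative on $Y^+$. We write $0\in\operatorname{core}P$ if, for every vector $z$, the set $P$ contains $\lambda z$ whenever $|\lambda|$ is small enough.

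The feasible set is $E=\{x\in C:0\in F(x)\}$. A point $\bar x\in E$ is a *local weak efficient solution* if $f(x)-f(\bar x)\notin-\operatorname{Int}Y^+$ for all $x\in E$ near $\bar x$.

The Hadamard derivatives of $f$ are

$$df(\bar x;v)=\lim_{t\to0^+,\,u\to v}\frac{f(\bar x+tu)-f(\bar x)}{t},$$

$$d^2f(\bar x;v,w)=\lim_{t\to0^+,\,u\to w}\frac{f(\bar x+tv+t^2u)-f(\bar x)-t\,df(\bar x;v)}{t^2}.$$

The map $f$ is *regular* at $\bar x$ if, for every $w$, the quotient $t^{-1}[f(x+tu)-f(x)]$ tends to $df(\bar x;w)$ as $(x,u,t)\to(\bar x,w,0^+)$. The contingent cone $K(S,\bar x)$ consists of the limits of sequences $(x_n-\bar x)/t_n$ with $x_n\in S$ and $t_n\to0^+$.

**Definition 2.1** A *scale of type* $r\ge0$ is a sequence of pairs of positive numbers $(t_n,s_n)$ with $t_n\to0$, $s_n/t_n\to0$ and $t_n^2/s_n\to r$. Given a set $S$, consider the property

$$\text{there is } w_n\to w \text{ with } \bar x+t_nv+s_nw_n\in S \text{ for all } n.\tag{1}$$

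(a) $w\in k^2(S,\bar x,v)$, respectively $w\in K^2(S,\bar x,v)$, if (1) holds for every, respectively some, scale with $s_n=t_n^2$.

(b) $k''(S,\bar x,v)$ and $K''(S,\bar x,v)$ are defined likewise with scales of type $0$.

(c) $(w,r)\in\hat k^2(S,\bar x,v)$, respectively $(w,r)\in\hat K^2(S,\bar x,v)$, if (1) holds for every, respectively some, scale of type $r$.

These are the sets used in [15], where $s_n$ is written $t_nr_n$. The relations $z\in D^2_KF(w)$, $z\in D''_KF(w)$ and $z\in\hat D^2_KF(w,r)$ mean, respectively, that $(w,z)\in K^2$, $(w,z)\in K''$ and $((w,z),r)\in\hat K^2$. Here the tangent sets are those of the graph $Gr(F)$ at $(\bar x,0)$ with respect to $(v,0)$.

**Standing assumptions.** Throughout, $\bar x$ is a local weak efficient solution of $(VP)$, and $v\in X$ is such that $p:=df(\bar x;v)$ lies on the boundary of $-Y^+$. We also assume the following.

**(H1)** $d^2f(\bar x;v,w)$ exists for every $w\in X$.

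**(H2)** There are $a,\kappa\ge0$ and $\varepsilon>0$ such that

$$F(x')\cap\varepsilon B_Z\subset F(x)+\kappa\|x-x'\|B_Z\quad\text{for } x,x'\in\bar x+\varepsilon B_X,\tag{2}$$

$$d(x,E)\le a\,d(0,F(x))\quad\text{for } x=\bar x+tu\in C,\ 0<t\le\varepsilon,\ \|u-v\|\le\varepsilon.\tag{3}$$

Condition (2) is the pseudo-Lipschitz property. Condition (3), directional metric subregularity, is the case $y=0$ of condition (DMR) in [15]. Thus the standing assumptions hold in each of Theorems 3.1–3.4 of [15].

We treat three cases at once, each given by a set $T$, a multifunction $H$ and a map $A$. In cases II and III we assume, as in [15], that $f$ is regular at $\bar x$ and Lipschitzian near $\bar x$.

| Case | $\xi$ | $T$ | $H$ | $A(\xi)$ |
|---|---|---|---|---|
| I | $w$ | $k^2(C,\bar x,v)$ | $D^2_KF$ | $d^2f(\bar x;v,w)$ |
| II | $w$ | $k''(C,\bar x,v)$ | $D''_KF$ | $df(\bar x;w)$ |
| III | $(w,r)$ | $\hat k^2(C,\bar x,v)$ | $\hat D^2_KF$ | $df(\bar x;w)+r\,d^2f(\bar x;v,0)$ |

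For a given scale, put

$$x_n(u)=\bar x+t_nv+s_nu,\qquad \Delta_n(u)=\frac{f(x_n(u))-f(\bar x)-t_np}{s_n}.$$

**Lemma 2.1** *Let $\xi\in T$ and $z\in H(\xi)$. There are a scale and sequences $w_n\to w$, $w_n'\to w$, $z_n\to z$ such that*

$$x_n(w_n)\in C,\qquad s_nz_n\in F(x_n(w_n')),\qquad \Delta_n(u_n)\to A(\xi)\ \text{ whenever } u_n\to w.$$

*Proof* The definition of $H$ supplies the scale, $w_n'$ and $z_n$. The definition of $T$, applied to that scale, supplies $w_n$. In case I the limit is (H1). In cases II and III it follows from regularity, (H1) and the identity

$$\Delta_n(u_n)=\frac{f(x_n(0)+s_nu_n)-f(x_n(0))}{s_n}+\frac{t_n^2}{s_n}\cdot\frac{f(\bar x+t_nv)-f(\bar x)-t_np}{t_n^2}.\qquad\square$$

## 3 Second-order optimality conditions in the general case

Fix $e$ with $e+B_Y\subset\operatorname{Int}Y^+$, and put

$$Q=\mathbb Rp-\operatorname{Int}Y^+.$$

Then $Q$ is an open convex cone with $Q-Y^+\subset Q$. Moreover $y\in\gamma e-Y^+$ whenever $\|y\|\le\gamma$.

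**Lemma 3.1** *Let $\xi\in T$ and $z\in H(\xi)$.*

(a) *If $z=0$, then $A(\xi)\notin Q$.*

(b) *If $f$ is Lipschitzian near $\bar x$ with constant $L$, then $A(\xi)+aL\|z\|e\notin Q$.*

*Proof* Take the sequences of Lemma 2.1. For large $n$, (2) and (3) give

$$d(x_n(w_n),E)\le a\,d\big(0,F(x_n(w_n))\big)\le as_n\big(\|z_n\|+\kappa\|w_n-w_n'\|\big).$$

Hence there are $u_n$ with $x_n(u_n)\in E$ and $\|u_n-w_n\|\le a\|z\|+o(1)$. In particular $x_n(u_n)\to\bar x$.

Put $\gamma=0$ in (a) and $\gamma=aL\|z\|$ in (b). In (a) we have $u_n\to w$, and in (b) we have $\|\Delta_n(u_n)-\Delta_n(w_n)\|\le L\|u_n-w_n\|$. In both cases $\|\Delta_n(u_n)-A(\xi)\|\le\gamma_n$ for some $\gamma_n\to\gamma$, so

$$\Delta_n(u_n)\in A(\xi)+\gamma_ne-Y^+.$$

Suppose that $A(\xi)+\gamma e\in\mu p-\operatorname{Int}Y^+$ for some $\mu\in\mathbb R$. For large $n$ we then have $\Delta_n(u_n)\in\mu p-\operatorname{Int}Y^+$ and $t_n+\mu s_n>0$. Since $p\in-Y^+$,

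$$f(x_n(u_n))-f(\bar x)=t_np+s_n\Delta_n(u_n)\in(t_n+\mu s_n)p-\operatorname{Int}Y^+\subset-\operatorname{Int}Y^+.$$

This contradicts the weak efficiency of $\bar x$. $\square$

The primal condition follows at once.

**Theorem 3.1** *Under the standing assumptions, in each of the cases I–III, no $\xi\in T$ satisfies both $0\in H(\xi)$ and $A(\xi)\in\operatorname{Int}K(-Y^+,p)$.*

*Proof* Let $y\in\operatorname{Int}K(-Y^+,p)$. The open set $y+\operatorname{Int}Y^+$ meets $K(-Y^+,p)$, which lies in the closure of $\mathbb Rp-Y^+$. It therefore meets $\mathbb Rp-Y^+$, so $y\in Q$. Now apply Lemma 3.1(a). $\square$

The next lemma is classical, and is needed only when $f$ is not Lipschitzian.

**Lemma 3.2** *Let $G_0\subset X\times Z$ be closed, bounded and convex, and let $P$ be its projection on $Z$. If $0\in\operatorname{core}P$, then $\rho B_Z\subset P$ for some $\rho>0$.*

*Proof* The integer multiples of the closed symmetric convex set $\operatorname{cl}P\cap(-\operatorname{cl}P)$ cover $Z$. By Baire's theorem this set contains a ball $2\rho B_Z$. Given $z\in\rho B_Z$, we can therefore choose $(w_n,z_n)\in G_0$ successively so that

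$$\Big\|z-\sum_{j=1}^n2^{-j}z_j\Big\|\le2^{-n}\rho .$$

The series $\sum_{j\ge1}2^{-j}(w_j,z_j)$ converges to a point of $G_0$ whose second component is $z$. $\square$

We come to the main theorem. Define the image set

$$M=\{(A(\xi)+y,\ z):\ \xi\in T,\ z\in H(\xi),\ y\in\operatorname{Int}Y^+\}.$$

**Theorem 3.2** *Let the standing assumptions hold, in any of the cases I–III, and let $M$ be convex. Suppose that one of the following holds:*

(a) *$f$ is Lipschitzian near $\bar x$ with constant $L$ (as it always is in cases II and III);*

(b) *we are in case I, the set $C$ and the graph of $H$ are convex, and $0\in\operatorname{core}H(T)$.*

*Then there are $y^*\in(-Y^+)^o$ and $z^*\in Z^*$ such that $\langle y^*,e\rangle=1$, $\langle y^*,df(\bar x;v)\rangle=0$ and*

$$\langle y^*,A(\xi)\rangle\ge\langle z^*,z\rangle\qquad\text{for all }\xi\in T\text{ and } z\in H(\xi).\tag{4}$$

*Under (a) one can take $\|z^*\|\le aL$.*

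*Proof* If $M$ is empty, take $z^*=0$ and a normalized functional $y^*$ supporting $-Y^+$ at $p$. So let $M\neq\emptyset$.

*Step 1. For some $c\ge0$, the set $M$ misses*

$$U=\{(y,z):\ y+c\|z\|e\in Q\}.$$

Under (a), this is Lemma 3.1(b) with $c=aL$, because $Q-Y^+\subset Q$.

Under (b), the set $G=\{(w,z):w\in T,\ z\in H(w)\}$ is closed and convex. Indeed, $T=\{w:d(\bar x+tv+t^2w,C)=o(t^2)\}$, where $d(\cdot,C)$ is convex and Lipschitzian. The graph of $H$ is convex by assumption, and closed like every set $K^2$.

Choose $(w_0,0)\in G$. By (H1) there is $\delta>0$ such that the quotient defining $d^2f$ is within $1$ of $A(w_0)$ for $0<t\le\delta$ and $\|u-w_0\|\le\delta$. Letting $t\to0$ gives

$$\|A(u)\|\le m:=\|A(w_0)\|+1\qquad\text{for } u\in w_0+\delta B_X.$$

Put $G_0=G\cap((w_0+\delta B_X)\times B_Z)$. Sliding points of $G$ towards $(w_0,0)$ shows that $0$ is in the core of the projection of $G_0$. Since $me-A(u)\in\operatorname{Int}Y^+$ for the above $u$, Lemma 3.2 gives $\rho>0$ with

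$$\{me\}\times\rho B_Z\subset M.$$

Put $c=m/\rho$ and let $(y,z)\in M$. If $z\ne0$, the segment from $(y,z)$ to $(me,-\rho z/\|z\|)$ lies in $M$ and contains the point

$$\frac{\rho}{\rho+\|z\|}\,\big(y+c\|z\|e,\ 0\big).$$

If $z=0$, this point is $(y,z)$ itself. By Lemma 3.1(a), $M$ misses $Q\times\{0\}$. Hence $y+c\|z\|e\notin Q$.

*Step 2. Separation.* The set $U$ is a nonempty open cone. It is convex by the triangle inequality and $Q-Y^+\subset Q$. By the Hahn–Banach theorem, a nonzero continuous linear functional

$$\Lambda(y,z)=\langle y^*,y\rangle-\langle z^*,z\rangle$$

satisfies $\sup_U\Lambda\le\inf_M\Lambda$. As $U$ is an open cone, $\Lambda<0$ on $U$ and $\Lambda\ge0$ on $M$.

Since $Q\times\{0\}\subset U$, we have $\langle y^*,\mu p-y\rangle<0$ for all $\mu\in\mathbb R$ and $y\in\operatorname{Int}Y^+$. Thus $\langle y^*,p\rangle=0$ and $y^*$ is positive on $\operatorname{Int}Y^+$. We normalize so that $\langle y^*,e\rangle=1$.

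For $\lambda>0$, the point $(A(\xi)+\lambda e,z)$ lies in $M$ whenever $\xi\in T$ and $z\in H(\xi)$. Letting $\lambda\to0$ gives (4). Likewise $(-(c\|z\|+\lambda)e,-z)\in U$ for every $z\in Z$, which gives $\|z^*\|\le c$. $\square$

**Remark 3.1** Theorem 3.1 contains Theorem 3.1 of [15], and Theorem 3.2(b) contains Theorem 3.2 of [15]. Cases II and III of Theorem 3.2(a) are Theorems 3.3 and 3.4 of [15] without their hypotheses (i)–(iii), namely convexity of $C$, convexity of the graph of $H$, and the core condition.

Those last two theorems are printed with $z^*\ne0$ in place of $y^*\neq0$. This is a misprint: for $X=Y=Z=C=\mathbb R$, $f\equiv0$ and $F\equiv Z$, all hypotheses hold and (4) forces $z^*=0$. Theorem 3.3 also has $k''(E,\bar x,v)$ in place of the larger set $k''(C,\bar x,v)$. The corrected form is the one used in the proof of Theorem 4.3 of [15].

The following example is not part of the proof. It explains why an open mapping argument remains under (b).

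**Example 3.1** Let $S:V\to Z$ be an injective bounded operator between Banach spaces, and let $u^*\in V^*$. On $W=L^1(0,1)$ put $\eta(w)=\int_0^1\max(|w|-1,0)$. This function is 1-Lipschitzian, and $\eta(tw)=o(t)$ by dominated convergence. From any $w$, it can be raised by at least $s>0$ with a move of norm $2s$: increase $|w|$ by $N\ge\max(2,2s)$ on a set of measure $2s/N$.

Take $C=X=\mathbb R\times V\times W$, $Y=\mathbb R$, $Y^+=[0,\infty)$, $\bar x=0$, $v=(1,0,0)$ and

$$F(\tau,u,w)=Su+\eta(w)B_Z.$$

By the properties of $\eta$, the map $F$ is Lipschitzian and metrically regular, and $D^2_KF(\tau,u,w)=\{Su\}$. Put $f(\tau,u,w)=\langle u^*,u\rangle$ at the infeasible points with $\|u\|+\|w\|\le|\tau|^{3/2}$, and $f=0$ elsewhere. Then $0$ is a solution and $df(0;\cdot)=0$.

For $u\neq0$, the points $tv+t^2x'$ with $t$ small and $x'$ near $(\tau,u,w)$ are infeasible and lie in the region just described. For $u=0$, both possible values of the second-order quotient tend to $0$. Hence $d^2f(0;v,(\tau,u,w))=\langle u^*,u\rangle$. The same holds for nonzero multiples of $v$, and $d^2f$ vanishes for all other directions.

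Thus all hypotheses of Theorem 3.2 of [15] hold, except possibly the core condition, which says that $S$ is onto. The conclusion says that $u^*=z^*\circ S$ for some $z^*\in Z^*$. Two consequences follow.

- If $S$ is bijective, the theorem shows that $u^*\circ S^{-1}$ is continuous for every $u^*$. By uniform boundedness, this is Banach's bounded inverse theorem.
- If $S(u_n)=(u_n/n)$ on $\ell^2$ and $u^*=(1/n)$, the conclusion fails. So the core condition cannot be dropped from (b).

## 4 Second-order optimality conditions in the special case

Let $F(x)=-g(x)+D$ with $g:X\to Z$ and $D\subset Z$. The constraint is then $g(x)\in D$, and $d(0,F(x))=d(g(x),D)$.

**Corollary 4.1** *Let $\bar x$ be a local weak efficient solution, and let $df(\bar x;v)$ lie on the boundary of $-Y^+$. Suppose that $f$ and $g$ are Lipschitzian near $\bar x$ and both satisfy (H1), that (3) holds, and that the set $M$ of case I is convex. Then there are $y^*\in(-Y^+)^o\setminus\{0\}$ and $z^*\in Z^*$ with $\langle y^*,df(\bar x;v)\rangle=0$ and*

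$$\langle y^*,d^2f(\bar x;v,w)\rangle+\langle z^*,d^2g(\bar x;v,w)\rangle\ge\langle z^*,z\rangle$$

*for all $w\in k^2(C,\bar x,v)$ and $z\in K^2(D,g(\bar x),dg(\bar x;v))$.*

*Proof* The Lipschitz property of $g$ gives (2). Expanding $g(\bar x+t_nv+t_n^2w_n)$ by (H1) gives

$$D^2_KF(w)=K^2(D,g(\bar x),dg(\bar x;v))-d^2g(\bar x;v,w).$$

Apply Theorem 3.2(a). $\square$

**Remark 4.1** Convexity of $M$ cannot be omitted here or in Theorem 3.2. Take $X=Z=C=D=\mathbb R$, $g=0$, $Y^+=\mathbb R^2_+$ and $\bar x=v=0$. Let $f$ be positively homogeneous with $f(1)=(1,-2)$ and $f(-1)=(-2,1)$. All the other hypotheses hold. The conclusion would force $z^*=0$ and $\langle y^*,f(\pm1)\rangle\ge0$, hence $y^*=0$. This convexity must therefore also be assumed in Theorem 4.2 of [15], whose proof uses it.
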